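\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bar{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}

\title{Exact Normal Cone Formulas and KKT Conditions\\ via Strong Subdifferentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lara and Ramos expressed the normal cone to the solution set of finitely many inequalities as a closed convex hull of strong and horizon subgradients, under four groups of qualification and regularity hypotheses. We show that two of these groups, and the convexity of the set, are superfluous for arbitrary functions. For real-valued strongly quasiconvex constraints with more than one feasible point, we remove all four. The resulting formula has no closure or convex hull, requires no continuity of the active constraints, and extends to compact index sets. It holds whenever the parameter $\gamma$ of the strong subdifferential is below the modulus of strong quasiconvexity, with the parameter $\beta$ depending on the normal vector. Below an explicit threshold for $\gamma$, every $\beta$ works and the horizon terms disappear. Examples show that these restrictions cannot be dropped. KKT conditions for finite and semi-infinite programs follow.
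\end{abstract}

\section{Introduction}

Quasiconvex constraints define convex feasible sets, and multiplier rules for them have been studied since the work of Arrow and Enthoven \cite{AE}. Such a rule rests on a description of the normal cone to the feasible set in terms of the constraint functions. For quasiconvex data this is delicate, because the functions may be flat, infinitely steep or discontinuous on the boundary of the set.

The strongly quasiconvex functions of Polyak \cite{P} cannot be flat, although they can still be discontinuous \cite{HLY}. Kabgani and Lara \cite{KL} introduced for this class the strong subdifferential $\partial^K_{\beta,\gamma}$, which depends on a set $K$ and on parameters $\beta>0$ and $\gamma\ge0$. Lara and Ramos \cite[Theorem 1]{LR} then considered a convex set $\Omega=\{x: g_j(x)\le0,\ j\in I\}$, with $I$ finite, and obtained
\begin{equation}\label{eq:LR}
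N(\Omega,\bx)=\cl\co\sum_{j\in I(\bx)}\Big(\R_{++}\,\partial^{K_j}_{\beta_j,\gamma_j}g_j(\bx)\ \cup\ \partial^\infty g_j(\bx)\Big).
\end{equation}
Here $I(\bx)$ is the active index set and the sets $K_j\supset\Omega$ are closed and convex. Their hypotheses are:
\begin{itemize}
\item[(a)] a Slater-type condition on the strong subdifferentials;
\item[(b)] an inclusion between polar cones and the tangent cones to the sets $K_j$;
\item[(c)] upper semicontinuity, $F_H$-regularity, and normality of the horizon subgradients to the sublevel sets;
\item[(d)] a compactness or closedness condition on each strong subdifferential.
\end{itemize}
Their KKT theorem assumes that \eqref{eq:LR} holds without ``$\cl\co$'', a constraint qualification that they call (GCQ).

We improve this result in two steps. Theorem \ref{th:general} treats arbitrary functions. It dispenses with (b), (d) and all convexity assumptions, and gives a formula without closure. Theorem \ref{th:main}, our main result, treats strongly quasiconvex constraints and assumes none of (a)--(d) for the active ones. It also covers semi-infinite systems. Its main ingredient is a dichotomy for a nonzero normal $\nu$ to a sublevel set. If the set lies in a ball that has outer normal $\nu$ at $\bx$, then a multiple of $\nu$ is a strong subgradient, even for $K=\R^n$. Otherwise the function has infinite slope across the supporting hyperplane. Both cases occur. In particular, the strong subdifferential of a continuous strongly quasiconvex function can be empty for all $\beta,\gamma>0$, contrary to property (P3) stated in \cite{LR}.

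Other descriptions of the normal cone use different objects. For one lower semicontinuous function, there is a classical upper estimate by limiting and horizon subgradients \cite[Proposition 10.3]{RW}; see also \cite{BTZ}. Limiting subgradients are local, whereas a strong subgradient must satisfy an inequality on all of $K$. The inclusions in \cite[Proposition 3]{LR} and \cite[Theorem 3.2]{MHSL} provide this inequality only on the sublevel set, under inner semicontinuity and Lipschitz assumptions, respectively. Caro, Correa and Hantoute \cite{CCH} treat arbitrary families of quasiconvex functions, using closed convex hulls of approximate normals or of Fr\'echet subgradients at nearby points. Our class of functions is smaller, but our formulas involve only finite sums at $\bx$.

Section \ref{sec:2} fixes the notation. Section \ref{sec:3} determines which normals to a sublevel set come from strong subgradients. Section \ref{sec:4} contains the normal cone formulas and the examples, and Section \ref{sec:5} the optimality conditions.

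\section{Preliminaries}\label{sec:2}

\subsection{Tools from variational analysis}

Functions on $\R^n$ take values in $\R\cup\{+\infty\}$. We write $h^+=\max\{h,0\}$, $[h\le0]=\{x:h(x)\le0\}$ and $\R_{++}=(0,\infty)$, and we use the convention $0\cdot\infty=0$. Lower and upper semicontinuity are abbreviated lsc and usc.

For $C\subset\R^n$, let $\sigma(C;d)=\sup_{c\in C}\ip{c}{d}$, with $\sigma(\emptyset;d)=-\infty$, and $C^\circ=\{d:\sigma(C;d)\le0\}$. The regular normal cone $\widehat N(C,x)$ is the polar of the tangent cone to $C$ at $x\in C$. If $C$ is convex, closed or not, it equals $N(C,x):=(C-x)^\circ$. In that case, the largest subspace contained in $N(C,x)$ is $(\aff C-x)^\perp$, and $x\in\ri C$ if and only if $N(C,x)$ is a subspace. For sets $C_j$ containing $0$, the set $\sum_{j\in J}C_j$ consists of the sums with finitely many nonzero terms. It is $\{0\}$ if $J=\emptyset$.

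The regular, limiting and horizon subdifferentials $\widehat\partial h$, $\partial h$ and $\partial^\infty h$ are those of \cite[Definition 8.3]{RW}. Thus $v\in\partial^\infty h(\bx)$ means that $t_kv_k\to v$ for some $t_k\downarrow0$ and $v_k\in\widehat\partial h(x_k)$, where $x_k\to\bx$ and $h(x_k)\to h(\bx)$. For lsc $h$, this holds if and only if $(v,0)$ is a limiting normal to $\epi h$ at $(\bx,h(\bx))$ \cite[Theorem 8.9]{RW}.

If $h$ is lsc, $q$ is $C^1$ and $h(\bx)=q(\bx)$, then
\begin{equation}\label{eq:maxhor}
\partial^\infty\max\{h,q\}(\bx)\subset\partial^\infty h(\bx).
\end{equation}
Indeed, normals to $\epi h$ have nonpositive last coordinate, and normals to $\epi q$ have the form $t(\nabla q(\bx),-1)$ with $t\ge0$. A sum of two such vectors has last coordinate zero only if $t=0$. Hence the intersection rule \cite[Theorem 6.42]{RW} applies to $\epi h\cap\epi q$ and gives \eqref{eq:maxhor}.

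\subsection{Strong quasiconvexity}

A proper function $h$ is \emph{strongly quasiconvex with modulus} $\kappa>0$ if
\begin{equation}\label{eq:sq}
h(y+\lambda(z-y))\le\max\{h(y),h(z)\}-\frac\kappa2\lambda(1-\lambda)\|y-z\|^2
\end{equation}
for all $y,z\in\dom h$ and $\lambda\in[0,1]$. We write $\kappa$ for the modulus to distinguish it from the parameter $\gamma$ of the subdifferential. The sublevel sets of such a function are convex, and they are bounded by \cite[Theorem 1]{L}. A maximum of finitely many such functions is strongly quasiconvex with the smallest of their moduli. We often use that $h<0$ at the midpoint of two distinct points of $[h\le0]$.

\section{Strong Subgradients and Normal Vectors}\label{sec:3}

\begin{definition}[\cite{KL}]
Let $\beta>0$, $\gamma\ge0$ and $\bx\in K\cap\dom h$. The \emph{strong subdifferential} $\partial^K_{\beta,\gamma}h(\bx)$ is the set of $\xi\in\R^n$ such that
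\begin{equation}\label{eq:def}
(h(y)-h(\bx))^+\ge\frac\lambda\beta\ip{\xi}{y-\bx}+\frac\lambda2\Big((1-\lambda)\gamma-\frac\lambda\beta\Big)\|y-\bx\|^2
\end{equation}
for all $y\in K$ and $\lambda\in[0,1]$.
\end{definition}

This set is closed and convex, and it contains $\partial^{\R^n}_{\beta,\gamma}h(\bx)$. Dividing \eqref{eq:def} by $\lambda$ and letting $\lambda\downarrow0$, we see that its elements satisfy
\begin{equation}\label{eq:ss}
\ip{\xi}{y-\bx}\le-\frac{\beta\gamma}2\|y-\bx\|^2\qquad\text{for all }y\in K\text{ with }h(y)\le h(\bx).
\end{equation}

In the rest of this section, \emph{$h$ is strongly quasiconvex with modulus $\kappa$, $h(\bx)=0$, and $S:=[h\le0]\ne\{\bx\}$}. No semicontinuity is assumed unless stated. Since $h<0$ on $\inte S$, the point $\bx$ lies on the boundary of $S$, so $N(S,\bx)\ne\{0\}$.

\subsection{Growth beyond a supporting hyperplane}

The first lemma will take the place of both the Slater condition and upper semicontinuity.

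\begin{lemma}\label{lem:mid}
Let $w$ be the midpoint of two distinct points $a,b\in S$. Then $N(S,w)=N(\dom h,w)$. Consequently, $\aff S=\aff\dom h$, and $w\in\ri S$ whenever $w\in\ri\dom h$.
\end{lemma}

\begin{proof}
The inclusion $\supset$ is clear. Let $v\in N(S,w)$. Then $\ip{v}{a-w}=\ip{v}{b-w}=0$, and $h>0$ on $H=\{y:\ip{v}{y-w}>0\}$. Suppose that $H$ meets $\dom h$, so that $m=\inf_Hh$ is finite. Given $y\in H\cap\dom h$, choose $z\in\{a,b\}$ with $\|y-z\|\ge\|a-b\|/2$. The point $(y+z)/2$ lies in $H$, and \eqref{eq:sq} gives
\[
m\le h(y)-\frac{\kappa}{32}\|a-b\|^2 .
\]
Taking the infimum over $y$ yields a contradiction. Thus $v\in N(\dom h,w)$. The remaining assertions follow because the normal cone at $w$ determines the affine hull and whether $w$ is a relative interior point.
\end{proof}

Let $\rho\in(0,\infty)$ be the circumradius of $S$, that is, the least radius of a closed ball containing $S$. For a unit vector $\nu\in N(S,\bx)$, set
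\[
R(\nu)=\sup_{z\in S\setminus\{\bx\}}\frac{\|z-\bx\|^2}{2\ip{\nu}{\bx-z}},
\]
where a fraction with zero denominator is $+\infty$. For $r>0$, we have $R(\nu)\le r$ exactly when $S$ lies in the closed ball with center $\bx-r\nu$ and radius $r$. In particular, $\rho\le R(\nu)$. Finally, set
\[
L=\limsup_{y\to\bx,\ y\ne\bx}\frac{h(y)}{\|y-\bx\|}.
\]
This number may be $+\infty$. It is at most any local Lipschitz constant of $h$ at $\bx$.

\begin{lemma}\label{lem:growth}
Let $\nu\in N(S,\bx)$ be a unit vector and $H=\{y:\ip{\nu}{y-\bx}>0\}$. Then:
\begin{itemize}
\item[$(a)$] $\displaystyle\liminf_{y\to\bx,\ y\in H}\frac{h(y)}{\ip{\nu}{y-\bx}}\ge\kappa R(\nu)$. In particular, $\kappa R(\nu)\le L$.
\item[$(b)$] $h(y)\ge\kappa\rho\,\ip{\nu}{y-\bx}$ for all $y\in H$.
\end{itemize}
\end{lemma}

\begin{proof}
We may take $\bx=0$. Note that $h>0$ on $H$.

$(a)$ Fix $z\in S\setminus\{0\}$, put $b=-\ip{\nu}{z}\ge0$, and fix $c>b$. Let $y\in\dom h$ satisfy $a:=\ip{\nu}{y}\in(0,c-b)$. For $\lambda=a/c\in(0,1)$ we have
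\[
\ip{\nu}{y+\lambda(z-y)}=a\Big(1-\frac{a+b}c\Big)>0 .
\]
So the left side of \eqref{eq:sq} is positive, and therefore
\[
\frac{h(y)}a\ge\frac{\kappa}{2c}\Big(1-\frac ac\Big)\|y-z\|^2 .
\]
This also holds if $h(y)=+\infty$. The lower limit is thus at least $\kappa\|z\|^2/(2c)$. Now let $c\downarrow b$ and take the supremum over $z$. The choice $y=s\nu$ with $s\downarrow0$ gives $\kappa R(\nu)\le L$.

$(b)$ For $a>0$, put $m(a)=\inf\{h(y):\ip{\nu}{y}\ge a\}\in[0,\infty]$. Fix $0<r<\rho$ and $0<\varepsilon<a$, and let $y\in\dom h$ satisfy $\ip{\nu}{y}\ge a$. The closed ball with center $y-r\nu$ and radius $r$ misses some $z\in S$. This means that
\[
\|y-z\|^2>2rc,\qquad\text{where }c:=\ip{\nu}{y-z}\ge a .
\]
For $\lambda=\varepsilon/c\le\varepsilon/a$ we have $\ip{\nu}{y+\lambda(z-y)}\ge a-\varepsilon$. Hence \eqref{eq:sq} gives $m(a-\varepsilon)\le h(y)-\kappa r\varepsilon(1-\varepsilon/a)$. It follows that
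\[
m(a)\ge m(a-\varepsilon)+\kappa r\varepsilon(1-\varepsilon/a),
\]
which is also true if $m(a)=\infty$. Apply this with step $\varepsilon=a/k$ at the levels $2\varepsilon,\dots,k\varepsilon$. Since $m(\varepsilon)\ge0$,
\[
m(a)\ge\frac{\kappa ra}{k}\sum_{i=2}^k\Big(1-\frac1i\Big).
\]
Letting $k\to\infty$ and then $r\uparrow\rho$ gives $m(a)\ge\kappa\rho a$.
\end{proof}

The link between strong quasiconvexity and supporting balls goes back to Vial \cite{V} in the Lipschitz case. Estimates along a single line, analogous to $(a)$ and $(b)$, appear in \cite[Theorems 6 and 4]{HL}. Here we need them on a whole half-space.

\subsection{Normals generated by the strong subdifferential}

We next show that only the extreme cases $\lambda\downarrow0$ and $\lambda=1$ of \eqref{eq:def} matter. This is related to the connection between proximal points and strong subgradients in \cite[Proposition 36]{KL} and \cite[Proposition 4.2]{MHSL}.

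\begin{proposition}\label{pr:two}
Let $\beta>0$, $\gamma\ge0$ and $\eta\in\R^n$. If $\beta\eta\in\partial^{\R^n}_{\beta,\gamma}h(\bx)$, then
\begin{align}
\ip{\eta}{y-\bx}&\le-\frac\gamma2\|y-\bx\|^2&&\text{for all }y\in S,\label{eq:in}\\
\ip{\eta}{y-\bx}&\le h(y)+\frac1{2\beta}\|y-\bx\|^2&&\text{for all }y\notin S.\label{eq:out}
\end{align}
If $\gamma\le\kappa$, the converse holds.
\end{proposition}

\begin{proof}
Necessity follows from \eqref{eq:ss} and from \eqref{eq:def} with $\lambda=1$. For the converse, take $\bx=0$, $y\in\dom h$ and $\lambda\in(0,1]$. We must show that $h^+(y)\ge Q$, where
\[
Q=\lambda\ip{\eta}{y}+\frac\gamma2\lambda(1-\lambda)\|y\|^2-\frac{\lambda^2}{2\beta}\|y\|^2 .
\]
If $y\in S$, then $Q\le0$ by \eqref{eq:in}. Let $y\notin S$. By \eqref{eq:sq},
\begin{equation}\label{eq:seg}
h(y)\ge h(sy)+\frac\kappa2s(1-s)\|y\|^2\qquad\text{for all }s\in[0,1].
\end{equation}
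If $\lambda y\notin S$, then \eqref{eq:seg} with $s=\lambda$ and \eqref{eq:out} at $\lambda y$ give $h(y)\ge Q$.

If $\lambda y\in S$, put $\tau=\sup\{s\in[0,1]:sy\in S\}\ge\lambda$. Applying \eqref{eq:in} at $sy$ and letting $s\uparrow\tau$, we obtain $\ip{\eta}{y}\le-\gamma\tau\|y\|^2/2$. Hence
\[
Q\le\frac\gamma2\lambda(1-\tau)\|y\|^2\le\frac\kappa2\tau(1-\tau)\|y\|^2\le h(y).
\]
The last inequality is trivial if $\tau=1$. If $\tau<1$, it follows from \eqref{eq:seg} as $s\downarrow\tau$, because $h(sy)>0$ for $s\in(\tau,1]$.
\end{proof}

For a unit vector $\nu\in N(S,\bx)$ and $t\ge0$, the definition of $R(\nu)$ shows that
\begin{equation}\label{eq:tR}
\eta=t\nu\ \text{ satisfies \eqref{eq:in}}\quad\Longleftrightarrow\quad t\ge\gamma R(\nu).
\end{equation}
So when $\gamma>0$, normals with $R(\nu)=\infty$ are not multiples of elements of $\partial^{\R^n}_{\beta,\gamma}h(\bx)$. They will belong to the following cone of directions of infinite slope.

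\begin{definition}
We denote by $V_h(\bx)$ the set of $v\in\R^n$ such that, for each $t>0$, the inequality $h^+(y)\ge t\ip{v}{y-\bx}$ holds on some neighborhood of $\bx$.
\end{definition}

Clearly $V_h(\bx)$ is a cone containing $0$, and $V_h(\bx)=\{0\}$ if $L<\infty$.

\begin{proposition}\label{pr:dich}
Let $\nu\in N(S,\bx)$ be a unit vector and $\gamma\ge0$.
\begin{itemize}
\item[$(a)$] If $R(\nu)<\infty$ and $\gamma R(\nu)<t<\kappa R(\nu)$, then $\beta t\nu\in\partial^{\R^n}_{\beta,\gamma}h(\bx)$ for all small $\beta>0$.
\item[$(b)$] If $R(\nu)=\infty$, then $\nu\in V_h(\bx)$.
\item[$(c)$] If $\gamma L\le\kappa^2\rho$, then $\beta\kappa\rho\,\nu\in\partial^{\R^n}_{\beta,\gamma}h(\bx)$ for all $\beta>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $\bx=0$. When $\eta$ is a positive multiple of $\nu$, inequality \eqref{eq:out} is trivial at points with $\ip{\nu}{y}\le0$, since $h>0$ outside $S$.

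$(a)$ Here $\gamma<\kappa$, and $\eta=t\nu$ satisfies \eqref{eq:in} by \eqref{eq:tR}. By Lemma \ref{lem:growth}$(a)$, there is $\delta>0$ such that $h(y)\ge t\ip{\nu}{y}$ whenever $\|y\|\le\delta$ and $\ip{\nu}{y}>0$. If $\|y\|>\delta$ and $\beta\le\delta/(2t)$, then $t\ip{\nu}{y}\le\|y\|^2/(2\beta)$. So \eqref{eq:out} holds for these $\beta$, and Proposition \ref{pr:two} applies.

$(b)$ This is Lemma \ref{lem:growth}$(a)$ with $R(\nu)=\infty$.

$(c)$ By Lemma \ref{lem:growth}$(a)$, we have $\gamma\rho\le\gamma R(\nu)\le\gamma L/\kappa\le\kappa\rho$. Hence $\gamma\le\kappa$, and $\eta=\kappa\rho\nu$ satisfies \eqref{eq:in}. By Lemma \ref{lem:growth}$(b)$, it satisfies \eqref{eq:out} for every $\beta>0$. Proposition \ref{pr:two} applies again.
\end{proof}

\begin{remark}\label{rem:nonempty}
Let $0<\gamma<\kappa$. By \eqref{eq:tR} and Proposition \ref{pr:dich}$(a)$, the set $\partial^{\R^n}_{\beta,\gamma}h(\bx)$ is nonempty for some $\beta>0$ if and only if $S$ lies in a closed ball having $\bx$ on its boundary.
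\end{remark}

\subsection{Relation with the horizon subdifferential}

\begin{proposition}\label{pr:hor}
Both $V_h(\bx)$ and $\partial^\infty h(\bx)$ are contained in $N(S,\bx)$. If $h$ is lsc, then $V_h(\bx)\subset\partial^\infty h(\bx)$.
\end{proposition}

\begin{proof}
Let $z\in S\setminus\{\bx\}$. Since $h^+$ vanishes on $[\bx,z]$, every $v\in V_h(\bx)$ satisfies $\ip{v}{z-\bx}\le0$.

Let $v=\lim t_kv_k\in\partial^\infty h(\bx)$, with $v_k\in\widehat\partial h(x_k)$ as in the definition. The point $z'=(z+\bx)/2$ has $h(z')<0$. So for large $k$ we have $h(z')\le h(x_k)$, and then $h\le h(x_k)$ on $[x_k,z']$. This gives $\ip{v_k}{z'-x_k}\le0$. Multiplying by $t_k$ and passing to the limit, we get $\ip{v}{z-\bx}\le0$.

Finally, let $h$ be lsc and $v\in V_h(\bx)$. Then $kv\in\widehat\partial h^+(\bx)$ for all $k\in\mathbb N$, so $v\in\partial^\infty h^+(\bx)$. Now apply \eqref{eq:maxhor} with $q=0$.
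\end{proof}

\section{Normal Cone to the Feasible Set}\label{sec:4}

Given functions $g_j$, $j\in I$, we write
\[
S_j=[g_j\le0],\qquad\Omega=\bigcap_{j\in I}S_j,\qquad I(\bx)=\{j\in I:g_j(\bx)=0\},
\]
where $\bx\in\Omega$ is fixed. Throughout this section and the next, \emph{the inactive functions are usc at $\bx$}. Thus $\bx\in\inte S_j$ for $j\notin I(\bx)$.

In \cite[Theorem 1]{LR}, upper semicontinuity is stated for the active indices but used in the proof for the inactive ones, and we read that theorem accordingly. Some such assumption is needed, as shown at $\bx=0$ by the single constraint equal to $-1$ on $(-\infty,0]$ and to $1$ elsewhere.

\subsection{Arbitrary constraint functions}

Following \cite{LR}, we call $g$ \emph{$F_H$-regular} at $\bx$ on $(K,\beta,\gamma)$ if, for all $d\in\R^n$,
\begin{equation}\label{eq:FH}
\sigma(\partial^K_{\beta,\gamma}g(\bx);d)<0\quad\Longrightarrow\quad\limsup_{t\downarrow0,\ d'\to d}\frac{g(\bx+td')-g(\bx)}t<0 .
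\end{equation}

\begin{theorem}\label{th:general}
Let $I$ be finite. For $j\in I(\bx)$, let $K_j\supset\Omega$, $\beta_j>0$, $\gamma_j\ge0$ and $A_j=\partial^{K_j}_{\beta_j,\gamma_j}g_j(\bx)$. Suppose that each active $g_j$ is $F_H$-regular at $\bx$ on $(K_j,\beta_j,\gamma_j)$, and that some $\hat d\in\R^n$ satisfies $\sigma(A_j;\hat d)<0$ for all $j\in I(\bx)$. Then
\begin{equation}\label{eq:general}
\widehat N(\Omega,\bx)=(\Omega-\bx)^\circ=\sum_{j\in I(\bx)}\Big(\R_{++}A_j\ \cup\ \big((K_j\cap\dom g_j)-\bx\big)^\circ\Big).
\end{equation}
\end{theorem}

\begin{proof}
The conclusion of \eqref{eq:FH} fails for $d=0$, so $A_j\ne\emptyset$. Also $0\notin A_j$, because $\sigma(A_j;\hat d)<0$. By \eqref{eq:def}, the set $A_j$ is defined by inequalities $\ip{\xi}{y-\bx}\le c(y,\lambda)$ with finite right-hand sides, where $y\in K_j\cap\dom g_j$ and $\lambda\in(0,1]$. Its recession cone is therefore $((K_j\cap\dom g_j)-\bx)^\circ$. By \cite[Theorem 9.6]{R}, the $j$th summand in \eqref{eq:general} is the closed convex cone $C_j=\cl(\R_{++}A_j)$. Put $C=\sum_{j\in I(\bx)}C_j$. From \eqref{eq:ss} we get
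\[
C\subset(\Omega-\bx)^\circ\subset\widehat N(\Omega,\bx).
\]

Let $d\in C^\circ$ and $\theta>0$. Then $\sigma(A_j;d+\theta\hat d)\le\theta\sigma(A_j;\hat d)<0$ for all active $j$. By \eqref{eq:FH} and the assumption on the inactive functions, $\bx+td'\in\Omega$ for all small $t>0$ and all $d'$ near $d+\theta\hat d$. Hence $\ip{v}{d+\theta\hat d}\le0$ for all $v\in\widehat N(\Omega,\bx)$. Letting $\theta\downarrow0$ shows that $\widehat N(\Omega,\bx)\subset C^{\circ\circ}=\cl C$.

The same argument with $d=0$ shows that $\inte\Omega\neq\emptyset$, so $(\Omega-\bx)^\circ$ contains no line. Thus elements of the cones $C_j$ can sum to zero only if they all vanish. By \cite[Corollary 9.1.3]{R}, $C$ is closed.
\end{proof}

\begin{remark}
Theorem \ref{th:general} contains \cite[Theorem 1]{LR}. The right side of \eqref{eq:LR} is closed and contains $\sum_j\R_{++}A_j$, so it contains the cone \eqref{eq:general}. The opposite inclusion follows from \eqref{eq:ss} and the assumption $\partial^\infty g_j(\bx)\subset(S_j-\bx)^\circ$ made there. Hypotheses (b) and (d), and the convexity of $\Omega$ and $K_j$, are not needed.
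\end{remark}

\subsection{Strongly quasiconvex constraints}

We now drop the regularity and Slater-type conditions and work under the following assumptions.
\begin{itemize}
\item[(A1)] Each $g_j$ is strongly quasiconvex with some modulus $\kappa_j>0$, and $\Omega\ne\{\bx\}$.
\item[(A2)] One of the following holds:
\begin{itemize}
\item[(i)] $I$ is finite and $\bigcap_{j\in I}\ri\dom g_j\ne\emptyset$;
\item[(ii)] $I$ is a compact metric space, each $g_j$ is real-valued, and $j\mapsto g_j(x)$ is usc for each $x\in\R^n$.
\end{itemize}
\end{itemize}
Assumption (A2) is automatic for finitely many real-valued functions. In case (ii), the moduli need not be bounded away from zero. For $j\in I(\bx)$, we write $\rho_j$, $R_j$ and $L_j$ for the quantities of Section \ref{sec:3} associated with $h=g_j$.

\begin{proposition}\label{pr:sum}
Under {\rm(A1)} and {\rm(A2)}, $N(\Omega,\bx)=\sum_{j\in I(\bx)}N(S_j,\bx)$.
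\end{proposition}

\begin{proof}
Since $N(S_j,\bx)=\{0\}$ for inactive $j$, the right side equals $C:=\sum_{j\in I}N(S_j,\bx)$. Clearly $C\subset N(\Omega,\bx)$.

\emph{Case} (i). The function $g=\max_jg_j$ is strongly quasiconvex and $\Omega=[g\le0]$. If $I(\bx)=\emptyset$, then $\bx\in\inte\Omega$ and there is nothing to prove. Otherwise Lemma \ref{lem:mid} gives $\aff\Omega=\aff\dom g$. By \cite[Theorem 6.5]{R},
\[
\ri\Omega\subset\ri\dom g=\bigcap_{j\in I}\ri\dom g_j .
\]
Take $w\in\ri\Omega$. It is the midpoint of two distinct points of $\Omega$. The proof of Lemma \ref{lem:mid} does not involve $\bx$, so the lemma applies to every $g_j$, active or not, and gives $w\in\ri S_j$. For finitely many convex sets with a common relative interior point, the normal cone to the intersection is the sum of the normal cones \cite[Corollary 23.8.1]{R}.

\emph{Case} (ii). Let $w$ be the midpoint of two distinct points of $\Omega$. As above, Lemma \ref{lem:mid} gives $w\in\inte S_j$ for each $j\in I$. Choose a simplex $\Delta_j\subset\inte S_j$ with $w\in\inte\Delta_j$. Then $g_j<0$ at its vertices. The same holds for $g_i$ when $i$ is near $j$, so $\Delta_j\subset S_i$ for such $i$. By compactness of $I$, the set $\Omega$ contains a closed ball with center $w$ and some radius $\varepsilon>0$.

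The rest is an interior-point argument of a standard kind (compare \cite{LN}). We first observe the following:
\begin{equation}\label{eq:closed}
\begin{gathered}
\text{if }j_k\to j,\ x_k\to\bx,\ \nu_k\to\nu\text{ and }\ip{\nu_k}{z-x_k}\le0\text{ for all }z\in S_{j_k},\\
\text{then }\nu\in N(S_j,\bx).
\end{gathered}
\end{equation}
Indeed, for $z\in S_j\setminus\{\bx\}$ the point $z'=(z+\bx)/2$ has $g_j(z')<0$. So $z'\in S_{j_k}$ for large $k$, and in the limit $\ip{\nu}{z'-\bx}\le0$.

Let $U$ be the set of unit vectors in $\bigcup_{j}N(S_j,\bx)$. It is compact by \eqref{eq:closed} and the compactness of $I$. Moreover, $\ip{\nu}{w-\bx}\le-\varepsilon$ for $\nu\in U$. Thus $\co U$ is compact and does not contain $0$, and $C=\{0\}\cup\R_{++}\co U$ is closed.

Let $d\in C^\circ$, $\theta>0$ and $d_\theta=d+\theta(w-\bx)$. Then $\ip{\nu}{d_\theta}\le-\theta\varepsilon$ for $\nu\in U$. Suppose that $x_k=\bx+d_\theta/k\notin\Omega$ for every $k$. Choose $j_k$ with $x_k\notin S_{j_k}$ and, by separation, a unit vector $\nu_k$ with $\ip{\nu_k}{z-x_k}\le0$ on $S_{j_k}$. Taking $z=\bx$ gives $\ip{\nu_k}{d_\theta}\ge0$. Along a subsequence, \eqref{eq:closed} produces $\nu\in U$ with $\ip{\nu}{d_\theta}\ge0$, a contradiction. So some $x_k$ lies in $\Omega$, and $\ip{v}{d_\theta}\le0$ for all $v\in N(\Omega,\bx)$. Letting $\theta\downarrow0$, we conclude that $N(\Omega,\bx)\subset C^{\circ\circ}=C$.
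\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume {\rm(A1)} and {\rm(A2)}. For each $j\in I(\bx)$, let $K_j$ be any set containing $\Omega$, and let $\gamma_j\ge0$.
\begin{itemize}
\item[$(a)$] If $\gamma_j<\kappa_j$ for all $j\in I(\bx)$, then
\begin{equation}\label{eq:mainA}
N(\Omega,\bx)=\bigcup_{\beta>0}\ \sum_{j\in I(\bx)}\Big(\R_{++}\,\partial^{K_j}_{\beta,\gamma_j}g_j(\bx)\ \cup\ V_{g_j}(\bx)\Big).
\end{equation}
For each $j$ such that $g_j$ is lsc, $V_{g_j}(\bx)$ may be replaced by $\partial^\infty g_j(\bx)$.
\item[$(b)$] If $\gamma_jL_j\le\kappa_j^2\rho_j$ for all $j\in I(\bx)$, then for every choice of $\beta_j>0$,
\begin{equation}\label{eq:mainB}
N(\Omega,\bx)=\sum_{j\in I(\bx)}\R_+\,\partial^{K_j}_{\beta_j,\gamma_j}g_j(\bx).
\end{equation}
The condition on $\gamma_j$ always holds for $\gamma_j=0$. It holds for all small $\gamma_j>0$ if $L_j<\infty$, and in particular if $g_j$ is Lipschitz near $\bx$.
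\end{itemize}
In both formulas, each normal vector has a representation with at most $n$ nonzero terms.
\end{theorem}

\begin{proof}
Since $\Omega\subset K_j\cap S_j$, inequality \eqref{eq:ss} and Proposition \ref{pr:hor} show that the strong subdifferentials and the cones $V_{g_j}(\bx)$ and $\partial^\infty g_j(\bx)$ lie in the convex cone $N(\Omega,\bx)$. This proves all the inclusions $\supset$.

Let $v\in N(\Omega,\bx)$. By Proposition \ref{pr:sum} and Carath\'eodory's theorem for cones,
\begin{equation}\label{eq:dec}
v=\sum_{j\in J}s_j\nu_j,\qquad J\subset I(\bx),\quad|J|\le n,\quad s_j>0,\quad\nu_j\in N(S_j,\bx),\quad\|\nu_j\|=1 .
\end{equation}

$(a)$ If $R_j(\nu_j)=\infty$, then $s_j\nu_j\in V_{g_j}(\bx)$ by Proposition \ref{pr:dich}$(b)$. Otherwise Proposition \ref{pr:dich}$(a)$ gives
\[
s_j\nu_j\in\R_{++}\partial^{\R^n}_{\beta,\gamma_j}g_j(\bx)\subset\R_{++}\partial^{K_j}_{\beta,\gamma_j}g_j(\bx)
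\]
for all small $\beta$. As $J$ is finite, one value of $\beta$ serves for all these indices. For $j\notin J$ we use $0\in V_{g_j}(\bx)$. This proves \eqref{eq:mainA}. For lsc $g_j$, we have $V_{g_j}(\bx)\subset\partial^\infty g_j(\bx)$ by Proposition \ref{pr:hor}, which justifies the replacement.

$(b)$ By Proposition \ref{pr:dich}$(c)$, the set $\partial^{K_j}_{\beta_j,\gamma_j}g_j(\bx)$ contains a positive multiple of every unit vector of $N(S_j,\bx)$. In particular, it is nonempty. Now \eqref{eq:mainB} follows from \eqref{eq:dec}.
\end{proof}

For finitely many lsc constraints, part $(b)$ shows that condition (GCQ) of \cite{LR} holds automatically in the stated range of parameters.

\subsection{Sharpness}

The first three examples share one construction. For $\alpha\in\{0,1\}$ and $p=(p_1,p_2)\in\R^2$, put
\[
G_\alpha(p)=p_2+\frac\alpha2\|p\|^2+8\|p\|^{5/2},\qquad
\psi_\alpha(s)=\int_0^s\frac{d\tau}{\alpha+\sqrt{\min\{1,|\tau|/10\}}},\qquad h_\alpha=\psi_\alpha\circ G_\alpha .
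\]
The function $h_0$ is real-valued and continuous, and $h_1$ is $C^1$. Let $e_1,e_2$ be the standard basis.

\begin{lemma}\label{lem:ex}
Each $h_\alpha$ is strongly quasiconvex on $\R^2$ with modulus $1$, and $N([h_\alpha\le0],0)=\R_+e_2$. At $\bx=0$ we have $R(e_2)=\infty$ for $h_0$ and $R(e_2)\ge1$ for $h_1$.
\end{lemma}

\begin{proof}
Let $x\ne y$ with $M:=\|x\|\ge\|y\|$, and put $x_s=x+s(y-x)$. The function $\varphi=8\|\cdot\|^{5/2}$ is $C^2$, and the eigenvalues of its Hessian at $p$ are at least $20\|p\|^{1/2}$. For $0\le s\le3/8$ we have $\|x_s\|\ge M/4$. Moreover, the kernel $k(\lambda,s)=\min\{\lambda,s\}(1-\max\{\lambda,s\})$ is at least $\lambda(1-\lambda)s(1-s)$. Hence
\begin{align*}
(1-\lambda)\varphi(x)+\lambda\varphi(y)-\varphi(x_\lambda)&=\int_0^1k(\lambda,s)\frac{d^2}{ds^2}\varphi(x_s)\,ds\\
&\ge10\sqrt M\,\lambda(1-\lambda)\|x-y\|^2\int_0^{3/8}s(1-s)\,ds .
\end{align*}
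The last integral equals $27/512>1/20$. Therefore
\[
\max\{G_\alpha(x),G_\alpha(y)\}-G_\alpha(x_\lambda)\ge\frac{\alpha+\sqrt M}2\lambda(1-\lambda)\|x-y\|^2 .
\]
Since $|G_\alpha(p)|\le10\|p\|$ for $\|p\|\le1$, every $\tau$ in the interval $G_\alpha([x,y])$ satisfies $\min\{1,|\tau|/10\}\le M$. On this interval, the integrand defining $\psi_\alpha$ is thus at least $1/(\alpha+\sqrt M)$. This gives \eqref{eq:sq} with $\kappa=1$.

The set $[h_\alpha\le0]=[G_\alpha\le0]$ lies in $\{p_2\le0\}$. As $\nabla G_\alpha(0)=e_2$, it contains $td$ whenever $d_2<0$ and $t>0$ is small. So its normal cone at $0$ is $\R_+e_2$. By the implicit function theorem, $G_\alpha$ vanishes along a curve $p(s)=(s,o(s))$. For small $s\ne0$,
\begin{equation}\label{eq:curve}
\frac{\|p(s)\|^2}{-2p_2(s)}=\frac1{\alpha+16\|p(s)\|^{1/2}} .
\end{equation}
Letting $s\to0$ gives the assertions on $R(e_2)$.
\end{proof}

In all the examples below, the sets $K_j$ are the whole space.

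\begin{example}[The horizon terms are needed]\label{ex:1}
Take the single constraint $h_0$ and $\bx=0$. By Lemma \ref{lem:ex} and \eqref{eq:tR}, $\partial^{\R^2}_{\beta,\gamma}h_0(0)=\emptyset$ for all $\beta,\gamma>0$. So property (P3) of \cite{LR}, which asserts nonemptiness for every lsc strongly quasiconvex function, does not hold as stated; Remark \ref{rem:nonempty} gives a substitute. Moreover, $h_0$ is not $F_H$-regular at $0$ for any such parameters, so \cite[Theorem 1]{LR} does not apply. For $0<\gamma<1$, Theorem \ref{th:main}$(a)$ gives $N(\Omega,0)=\partial^\infty h_0(0)=\R_+e_2$.
\end{example}

\begin{example}[Part $(a)$ fails for $\gamma=\kappa$, even for a $C^1$ function]\label{ex:2}
Take the single constraint $h_1$, with $\bx=0$ and $\gamma=\kappa=1$. Suppose that $\beta\eta\in\partial^{\R^2}_{\beta,1}h_1(0)$. By Lemma \ref{lem:ex} and \eqref{eq:tR}, $\eta=te_2$ with $t\ge1$. Then \eqref{eq:out} gives $h_1(se_2)\ge s-s^2/(2\beta)$ for $s>0$. This is impossible, because
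\[
h_1(se_2)=s-\frac2{3\sqrt{10}}\,s^{3/2}+O(s^2)\qquad\text{as }s\downarrow0 .
\]
So the strong subdifferential is empty for every $\beta$. Since $\partial^\infty h_1(0)=\{0\}$, the right side of \eqref{eq:mainA} is $\{0\}$, whereas $N(\Omega,0)=\R_+e_2$.
\end{example}

\begin{example}[No single $\beta$ suffices in part $(a)$]\label{ex:3}
Take the single constraint $h=\max\{h_0,q\}$, where $q(p)=p_1+\|p\|^2/2$, and $\bx=0$. It has modulus $1$, and $\R^2_+\subset N(\Omega,0)$. The set $\Omega$ contains the points $p(s)$ of \eqref{eq:curve}, with $\alpha=0$, for small $s<0$. Hence $R(e_2)=\infty$.

Fix $\beta,\gamma>0$. The set $A=\partial^{\R^2}_{\beta,\gamma}h(0)$ is compact, by \eqref{eq:def} with $y=\pm e_1,\pm e_2$. It is disjoint from $\R_+e_2$ by \eqref{eq:tR}. So the cone $\{0\}\cup\R_{++}A$ is closed and misses $e_2$. It therefore misses the normal vector $(\varepsilon,1)$ for small $\varepsilon>0$. This vector is not a horizon subgradient either, because \eqref{eq:maxhor} and Proposition \ref{pr:hor} give $V_h(0)\subset\partial^\infty h(0)\subset\partial^\infty h_0(0)\subset\R_+e_2$.
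\end{example}

\begin{example}[The constant in part $(b)$ cannot be increased]
For $h(x)=(\|x\|^2-1)/2$ and $\|\bx\|=1$, we have $\kappa=\rho=L=R(\bx)=1$. Part $(b)$ thus covers $\gamma\le1$. If $\gamma>1$, then \eqref{eq:in} forces $\eta=t\bx$ with $t>1$. This violates \eqref{eq:out} at $y=(1+s)\bx$ for small $s>0$. So the strong subdifferential is empty for every $\beta$.
\end{example}

\begin{example}[The conditions on $\Omega$ and on the domains are needed]
For $g_\pm(p)=\|p\|^2/2\pm p_2$ we have $\Omega=\{0\}$. Next, let $g_\pm(p)=p_1+\|p\|^2/2-\sqrt{\pm p_2}$ if $\pm p_2\ge0$, and $g_\pm(p)=+\infty$ otherwise. Then $\Omega=[-2,0]\times\{0\}$, and the two domains have disjoint interiors. In both cases the functions are lsc and strongly convex, and $N([g_\pm\le0],0)\subset\R e_2$. So the right sides of \eqref{eq:mainA} and \eqref{eq:mainB} lie in $\R e_2$, although $e_1\in N(\Omega,0)$.
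\end{example}

\section{Optimality Conditions}\label{sec:5}

We apply Theorem \ref{th:main} to the finite or semi-infinite program
\begin{equation}\label{eq:P}\tag{P}
\text{minimize }f(x)\quad\text{subject to}\quad g_j(x)\le0,\quad j\in I .
\end{equation}
Unlike \cite[Theorem 5]{LR}, the next result does not assume (GCQ).

\begin{theorem}\label{th:kkt}
Let $\bx\in\dom f$ be a local solution of \eqref{eq:P}, and assume {\rm(A1)} and {\rm(A2)}. Suppose that $f$ is Lipschitz near $\bx$, or else that $f$ is lsc, $\Omega$ is closed and $\partial^\infty f(\bx)\cap(-N(\Omega,\bx))=\{0\}$. Let $K_j\supset\Omega$ and $\gamma_j\ge0$ for $j\in I(\bx)$.
\begin{itemize}
\item[$(a)$] If $\gamma_j<\kappa_j$ for all $j\in I(\bx)$, then there are disjoint sets $J_+,J_0\subset I(\bx)$ with $|J_+|+|J_0|\le n$, and numbers $\beta_j,\mu_j>0$ for $j\in J_+$, such that
\begin{equation}\label{eq:kkt}
0\in\partial f(\bx)+\sum_{j\in J_+}\mu_j\,\partial^{K_j}_{\beta_j,\gamma_j}g_j(\bx)+\sum_{j\in J_0}V_{g_j}(\bx).
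\end{equation}
For lsc $g_j$, the cone $V_{g_j}(\bx)$ may be replaced by $\partial^\infty g_j(\bx)$.
\item[$(b)$] If $\gamma_jL_j\le\kappa_j^2\rho_j$ for all $j\in I(\bx)$, then the same conclusion holds with $J_0=\emptyset$ and with arbitrarily prescribed $\beta_j>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Under the second assumption on $f$, \cite[Theorem 8.15]{RW} gives $0\in\partial f(\bx)+N(\Omega,\bx)$. Under the first, $\bx$ also minimizes $f$ locally over $\cl\Omega$. Since $N(\cl\Omega,\bx)=N(\Omega,\bx)$ and $\partial^\infty f(\bx)=\{0\}$, the same inclusion holds. Now apply Theorem \ref{th:main}.
\end{proof}

For convex objectives these conditions are also sufficient, by the argument of \cite[Theorem 6]{LR}. Lemma \ref{lem:growth} adds a global growth constant that does not involve the multipliers.

\begin{proposition}
Assume {\rm(A1)} and {\rm(A2)}, let $I(\bx)\ne\emptyset$, and let $f:\R^n\to\R$ be convex. If \eqref{eq:kkt} holds, then $\bx$ is a global solution of \eqref{eq:P}, and
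\[
f(y)\ge f(\bx)+\frac c2\operatorname{dist}(0,\partial f(\bx))\,\|y-\bx\|^2\quad\text{for all }y\in\Omega,\qquad c:=\inf_{j\in I(\bx)}\frac{\kappa_j}{L_j}\ge0 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:kkt}, \eqref{eq:ss} and Proposition \ref{pr:hor}, there is $v\in N(\Omega,\bx)$ with $-v\in\partial f(\bx)$. Write $v$ as in \eqref{eq:dec}, so that $\sum_js_j\ge\|v\|$. Since $R_j(\nu_j)\le L_j/\kappa_j$, every $y\in\Omega$ satisfies $\ip{\nu_j}{\bx-y}\ge\frac c2\|y-\bx\|^2$. Hence
\[
f(y)-f(\bx)\ge\ip{v}{\bx-y}\ge\frac c2\|v\|\,\|y-\bx\|^2 .\qedhere
\]
\end{proof}

\section{Conclusions}

For real-valued constraints, strong quasiconvexity and a second feasible point already supply the interior points and the growth that a multiplier rule needs. The normal cone is then an exact sum of multiples of strong subgradients and of directions of infinite slope. Examples \ref{ex:1}--\ref{ex:3} show that, in general, these directions cannot be omitted, $\gamma$ cannot reach the modulus, and $\beta$ cannot be fixed in advance. We leave open whether, for a locally Lipschitz constraint, a single $\beta$ suffices in the intermediate range $\kappa^2\rho/L<\gamma<\kappa$.

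\begin{thebibliography}{99}

\bibitem{AE}
\textsc{K. J. Arrow, A. C. Enthoven}, Quasi-concave programming, \textit{Econometrica}, \textbf{29}, 779--800, (1961).

\bibitem{BTZ}
\textsc{J. M. Borwein, J. S. Treiman, Q. J. Zhu}, Necessary conditions for constrained optimization problems with semicontinuous and continuous data, \textit{Trans. Amer. Math. Soc.}, \textbf{350}, 2409--2429, (1998).

\bibitem{CCH}
\textsc{S. Caro, R. Correa, A. Hantoute}, Normal cones to sublevel sets of convex and quasi-convex supremum functions, arXiv:2602.10342, (2026).

\bibitem{HL}
\textsc{N. Hadjisavvas, F. Lara}, Characterizations of strongly quasiconvex functions, arXiv:2509.21580, (2025).

\bibitem{HLY}
\textsc{N. T. V. Hang, F. Lara, N. D. Yen}, Discontinuous strongly quasiconvex functions, arXiv:2512.03934, (2025).

\bibitem{KL}
\textsc{A. Kabgani, F. Lara}, Strong subdifferentials: theory and applications in nonconvex optimization, \textit{J. Global Optim.}, \textbf{84}, 349--368, (2022).

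\bibitem{L}
\textsc{F. Lara}, On strongly quasiconvex functions: existence results and proximal point algorithms, \textit{J. Optim. Theory Appl.}, \textbf{192}, 891--911, (2022).

\bibitem{LR}
\textsc{F. Lara, A. Ramos}, On optimality conditions for mathematical programming problems based on strong subdifferentials, arXiv:2604.12166, (2026).

\bibitem{LN}
\textsc{C. Li, K. F. Ng}, Strong CHIP for infinite system of closed convex sets in normed linear spaces, \textit{SIAM J. Optim.}, \textbf{16}, 311--340, (2005).

\bibitem{MHSL}
\textsc{J. Matos Ascona, J. C. Huaccha Neyra, L. Santa Cruz Calder\'on, H. L\'opez-L\'azaro}, First-order characterizations of strong quasiconvexity with the exact modulus, arXiv:2611.17477, (2026).

\bibitem{P}
\textsc{B. T. Polyak}, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions, \textit{Soviet Math. Dokl.}, \textbf{7}, 72--75, (1966).

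\bibitem{R}
\textsc{R. T. Rockafellar}, \textit{Convex Analysis}, Princeton University Press, Princeton, (1970).

\bibitem{RW}
\textsc{R. T. Rockafellar, R. J.-B. Wets}, \textit{Variational Analysis}, Springer, Berlin, (1998).

\bibitem{V}
\textsc{J.-P. Vial}, Strong convexity of sets and functions, \textit{J. Math. Econom.}, \textbf{9}, 187--205, (1982).

\end{thebibliography}

\end{document}
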